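\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,xspace}
\newcommand{\AW}{\textbf{AW}\xspace}
\newcommand{\tf}[2]{\tfrac{#1}{#2}}
\newcommand{\Zt}{\mathbb{Z}_3}
\newtheorem{theorem}{Theorem}
\title{\LARGE\bfseries A short proof of optimality for symmetric
  rendezvous search on $K_3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two players start at different vertices of a triangle, for which they
have no agreed labels. Using the same randomized strategy, they try to
meet in the least expected number of steps. Weber proved that the
Anderson--Weber strategy is optimal, with value $\tf 52$, and that it
remains optimal when the meeting time is truncated at any step. His
proof constructs a matrix of order $3^k$ for each horizon $k$ and
analyses its spectrum. We give a short elementary proof of the full
theorem. It needs only the Cauchy--Schwarz inequality, a count of the
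equal pairs among four residues modulo $3$, and a telescoping sum.
\end{abstract}

\section{The symmetric rendezvous game on $K_3$}

Two players are put down at random on different vertices, or
locations, of the complete graph $K_3$. At each of the steps
$1,2,\ldots$ each player picks a location to occupy, possibly his
present one, and the game ends when they pick the same. Each labels
the locations in his own private way. Both must follow the same
strategy, making their random choices independently.

We write $T$ for the step at which the game ends. The rendezvous value
$w$ is the infimum of $ET$ over all strategies, and $w_k$ is the
infimum of $E[\min\{T,k+1\}]$. The Anderson--Weber strategy (\AW)
divides time into blocks of two steps. In each block, independently, a
player makes one of three equally likely choices: he spends both steps
at his starting location, or he visits the other two locations in one
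order, or he visits them in the opposite order.

The problem was posed, for $n$ locations, by Alpern in 1976 (see
Alpern, 2002). Anderson and Weber (1990) introduced their strategy and
settled the case $n=2$. The case $n=3$ was settled by Weber (2009a,
2012), who proved the stronger statement, conjectured by Fan and
himself, that \AW attains every $w_k$. He writes $E[\min\{T,k+1\}]$ as
a quadratic form in $3^k$ variables and bounds it below by a second
form, defined through a Kronecker product recursion with a parameter
depending on $k$. Most of the work lies in showing that the second
form is positive semidefinite, by diagonalizing it and solving
recurrences for four families of eigenvalues. Semidefinite bounds for
rendezvous games were also developed by Fan (2009) and by Han, Du,
Vera and Zuluaga (2008). We know of no other proof for $K_3$, and
Weber's is the one cited in the recent work of Cembrano, Fischer and
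Klimm (2026a,b) and Du (2026).

Section 2 gives a self-contained proof of Weber's theorem, without
matrices, eigenvalues or parameters depending on the horizon. Section
3 explains where the argument comes from and what it owes to earlier
work. Section 4 contains some further remarks, including the direct
proof of $w=\tf 52$ for which Weber asked.

\section{The optimality of the Anderson--Weber strategy}

For a given strategy, let
\[
q_t=P(T>t)\quad\text{and}\quad S_k=q_0+\cdots+q_k=E[\min\{T,k+1\}]\,.
\]
We shall see that \AW satisfies $S_{k+2}=\tf 53+\tf 13S_k$, and that
every strategy satisfies $S_{k+2}\geq\tf 53+\tf 13S_k$.

\begin{theorem}[Weber]
In the symmetric rendezvous game on $K_3$, the strategy \AW minimizes
$E[\min\{T,k+1\}]$ for every $k\geq 0$, and the minimum is
\begin{equation}
w_k=\begin{cases}
\tf 52-\tf 52\,3^{-(k+1)/2}\,, & k\text{ odd},\\[4pt]
\tf 52-\tf 32\,3^{-k/2}\,, & k\text{ even}.
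\end{cases}\label{wk}
\end{equation}
It also minimizes $ET$, and $w=\tf 52$. These statements hold whether
or not the players share a notion of clockwise.
\end{theorem}

\paragraph{Proof}
Identify the locations with $\Zt$, so that player I starts at $0$ and
player II at $\sigma$, which is uniform on $\{1,2\}$. Until the game
ends a player learns only that it has not ended, so he may as well
choose his whole path in advance. Let $X_t,Y_t\in\Zt$ be the
displacements of the players from their own starting points at step
$t$, with $X_t=Y_t=0$ for $t\leq 0$. The lower bound will use only
that $X$, $Y$ and $\sigma$ are independent, and that $X$ and $Y$ have
the same law. If there is no shared notion of clockwise, then each
path is multiplied by an independent fair sign. This preserves both
properties and leaves \AW unchanged.

Put $D_t=X_t-Y_t$, so that $T$ is the first step with $D_t=\sigma$.
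Let $N_t$ be the number of elements of $\Zt$ that do not occur among
$D_0,\ldots,D_t$. Since $D_0=0$, averaging over $\sigma$ gives
\begin{equation}
2q_t=EN_t\,.\label{missing}
\end{equation}

Under \AW the two-step blocks of $X$ and $Y$ are independent and
uniform on the subgroup $\{(0,0),(1,2),(2,1)\}$ of $\Zt^2$. The same
is therefore true of the blocks of $D$, and the players meet during
the first nonzero block of $D$. Hence $q_0=1$, $q_1=\tf 23$ and
$q_{t+2}=\tf 13q_t$, so for \AW
\begin{equation}
S_0=1\,,\qquad S_1=\tf 53\,,\qquad S_{k+2}=\tf 53+\tf 13S_k\,.\label{aw}
\end{equation}
The solution of \eqref{aw} is the right hand side of \eqref{wk}.

Now take any strategy. Let $Z_j$ be the event that $D_i=0$ for all
$i\leq j$, and let $z_j=P(Z_j)$. Thus $z_j=1$ for $j\leq 0$. For all
integers $j,r,s$ we have
\begin{equation}
P(Z_j,\ D_r=D_s)\geq\tf 13z_j\,.\label{cs}
\end{equation}
To see this, let $p(u,v)$ be the probability that $(X_1,\ldots,X_j)=u$
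and $X_r-X_s=v$, where $u$ is the empty word if $j\leq 0$. The
equation $D_r=D_s$ says that $X_r-X_s=Y_r-Y_s$. So, by the
Cauchy--Schwarz inequality,
\[
P(Z_j,\ D_r=D_s)=\sum_u\sum_{v\in\Zt}p(u,v)^2
\geq\tf 13\sum_u\Bigl(\sum_{v\in\Zt}p(u,v)\Bigr)^2=\tf 13z_j\,.
\]

Define
\[
g_t=\tf 16z_{t-2}+\tf 12z_{t-1}+\tf 12z_t\,.
\]
We prove in turn the three inequalities in the headings below, each
for all $t\geq 1$. We write $[A]$ for the indicator of $A$, and
$E(V;A)$ for the expectation of $V\cdot[A]$.

\subsection*{\boldmath $q_t\geq g_{t-1}-g_t$}

On $Z_{t-3}$ write $(D_{t-3},D_{t-2},D_{t-1},D_t)=(0,a,b,c)$. Then
$N_t$ is the number of residues missing from this list. Of the six
pairs of positions in the list, let $C$ be the number that hold equal
entries. We claim that
\begin{equation}
2N_t\geq C-1+[a=0,\ b=c]-2\,[a=b=c=0]\,.\label{four}
\end{equation}
If $a=0$ and $b=c$, then every residue occurs in the list an even
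number of times. So the following table covers all cases.
\[
\begin{array}{c|ccc|cc}
\text{multiplicities} & C & [a=0,\ b=c] & [a=b=c=0]
  & \text{right side of \eqref{four}} & 2N_t\\ \hline
2,1,1 & 1 & 0 & 0 & 0 & 0\\
2,2   & 2 & 0\text{ or }1 & 0 & 1\text{ or }2 & 2\\
3,1   & 3 & 0 & 0 & 2 & 2\\
4     & 6 & 1 & 1 & 4 & 4
\end{array}
\]

We now take expectations in \eqref{four} on the event $Z_{t-3}$. The
pair $(0,a)$ contributes exactly $z_{t-2}$ to $E(C;Z_{t-3})$, and by
\eqref{cs} each of the other five pairs contributes at least $\tf
13z_{t-3}$. The first indicator gives $P(Z_{t-2},\ D_{t-1}=D_t)\geq\tf
13z_{t-2}$, again by \eqref{cs}. The second indicator gives $z_t$.
Using \eqref{missing} and $N_t\geq 0$, we obtain
\begin{align*}
4q_t\geq E(2N_t;Z_{t-3})
&\geq\bigl(z_{t-2}+\tf 53z_{t-3}\bigr)-z_{t-3}+\tf 13z_{t-2}-2z_t\\
&=\tf 23z_{t-3}+\tf 43z_{t-2}-2z_t=4(g_{t-1}-g_t)\,.
\end{align*}

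\subsection*{\boldmath $q_t+3q_{t+1}\geq 2g_t$}

On $Z_{t-2}$ write $(D_{t-2},D_{t-1},D_t)=(0,b,c)$. The number of
missing residues is then
\[
N_t=[b=0]+[c=0]+[b=c\neq 0]\,.
\]
Take expectations on $Z_{t-2}$. The first term gives $z_{t-1}$. The
second gives $P(Z_{t-2},\ D_t=D_0)$, and the third gives the
nonnegative number $P(Z_{t-2},\ D_{t-1}=D_t)-z_t$. So by
\eqref{missing} and \eqref{cs},
\[
2q_t\geq z_{t-1}+\tf 13z_{t-2}+\max\bigl\{\tf 13z_{t-2}-z_t,\ 0\bigr\}\,.
\]
Using the first entry of the maximum at step $t$, and the second at
step $t+1$, we find
\[
2q_t+6q_{t+1}\geq\bigl(z_{t-1}+\tf 23z_{t-2}-z_t\bigr)
+\bigl(3z_t+z_{t-1}\bigr)=4g_t\,.
\]

\subsection*{\boldmath $3S_{t+1}-S_{t-1}\geq 5$}

Taking $(j,r,s)=(0,1,0)$ in \eqref{cs} gives $z_1\geq\tf 13$. Since
$N_1=1+[D_1=0]$, we have
\[
S_1=\tf 32+\tf 12z_1\geq\tf 53\quad\text{and}\quad
g_1=\tf 23+\tf 12z_1\geq\tf 56\,.
\]
The inequality $q_t\geq g_{t-1}-g_t$ says that $S_t+g_t$ is
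nondecreasing. Thus $S_t+g_t\geq\tf 52$ for all $t\geq 1$, and
\[
3S_{t+1}-S_{t-1}=2S_t+q_t+3q_{t+1}\geq 2(S_t+g_t)\geq 5\,.
\]

Every strategy therefore has $S_0=1$, $S_1\geq\tf 53$ and
$S_{k+2}\geq\tf 53+\tf 13S_k$ for all $k\geq 0$. Comparing with
\eqref{aw}, we see by induction that \AW minimizes every $S_k$, which
proves \eqref{wk}. Finally $S_k\to ET$ as $k\to\infty$, so $ET\geq\tf
52$, with equality for \AW.\hfill\rule{9pt}{9pt}

\section{On the origin of the proof}

Although no result of Weber (2009a) is used above, several of his
ideas are. He allows a shared notion of clockwise, works with
displacements in $\Zt$, and bounds the cost below by a positive
semidefinite form that depends only on the difference of the two
paths. Moreover, his recursion examines that difference only up to its
first nonzero term and the two terms that follow. This is what
suggests discarding $N_t$ outside the event $Z_{t-3}$. Agreement of
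the players' histories on an initial segment is also used by Du
(2026), in computer-assisted lower bounds for $K_4$.

The saving comes from building the bound out of the indicators
$[D_r=D_s]$. Their expectations are collision probabilities, for which
the required positivity is the familiar inequality \eqref{cs}, so no
spectrum has to be found. They also suit the game, since a list with
many equal pairs must miss a residue. Lists of three terms are too
short to do the whole job: if the players choose uniformly at every
step, then $\sum_{t\geq 0}\tf 12E(N_t;Z_{t-2})$ is only $\tf 73$.
Lists of four terms lead to \eqref{four}, and so to
\[
6q_t\geq z_{t-3}+2z_{t-2}-3z_t\,.
\]
The coefficients on the right add up to zero, so the bound telescopes,
and this is how $g_t$ arises. Under \AW we have $z_t=3^{-\lceil
t/2\rceil}$ and $g_t=\sum_{i>t}q_i$ for $t\geq 1$. One can thus think
of $g_t$ as an estimate of the cost still to come after step $t$.

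The other saving is to bound $3S_{k+2}-S_k$ in place of $S_k$. The
minimum of this combination is $5$ for every $k$, so one argument
serves for all horizons. The powers of $3$ and the two parities in
\eqref{wk} appear only when the recurrence \eqref{aw} is solved.

\section{Further remarks}

\begin{enumerate}
\item Weber (2009a, Section 4) asks for a proof of $w=\tf 52$ that
  does not pass through the values $w_k$. The inequality $q_t\geq
  g_{t-1}-g_t$ supplies one. If $ET$ is finite, then $z_t\leq q_t\to
  0$, so $g_t\to 0$ and
  \[
  ET=\lim_{t\to\infty}(S_t+g_t)\geq S_1+g_1\geq\tf 52\,.
  \]

\item As Weber observes, Theorem 1 implies that \AW also maximizes
  $E\beta^T$ for $0<\beta<1$. This is because
  $1-E\beta^T=(1-\beta)^2\sum_{k\geq 0}\beta^kS_k$.

\item The theorem does not extend to more locations. The $n$-location
  version of \AW can be improved for $n=4$ (Weber, 2009b), for every
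  $n\geq 4$ (Cembrano, Fischer and Klimm, 2026a), and to leading order
  as $n\to\infty$ (Cembrano, Fischer and Klimm, 2026b; Du, 2026). Our
  reduction to the sequence $D$ uses the fact that every relabelling
  of three locations is a rotation or a reflection, which fails for
  $n\geq 4$.
\end{enumerate}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Alpern, S. (2002). Rendezvous search: a personal perspective.
\emph{Oper. Res.} 50, 772--795.

Anderson, E. J. and Weber, R. R. (1990). The rendezvous problem on
discrete locations. \emph{J. Appl. Probab.} 27, 839--851.

Cembrano, J., Fischer, F. and Klimm, M. (2026a). Faster symmetric
rendezvous I: finitely many locations. arXiv:2604.02058.

Cembrano, J., Fischer, F. and Klimm, M. (2026b). Faster symmetric
rendezvous II: asymptotics. arXiv:2612.13935.

Du, D. (2026). Anderson--Weber is not asymptotically optimal for
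symmetric rendezvous on complete graphs. arXiv:2612.11388.

Fan, J. (2009). \emph{Symmetric Rendezvous Problem with Overlooking}.
Ph.D. thesis, University of Cambridge.

Han, Q., Du, D., Vera, J. and Zuluaga, L. F. (2008). Improved bounds
for the symmetric rendezvous value on the line. \emph{Oper. Res.} 56,
772--782.

Weber, R. (2009a). The optimal strategy for symmetric rendezvous
search on $K_3$. arXiv:0906.5447.

Weber, R. (2009b). The Anderson--Weber strategy is not optimal for
symmetric rendezvous search on $K_4$. arXiv:0912.0670.

Weber, R. (2012). Optimal symmetric rendezvous search on three
locations. \emph{Math. Oper. Res.} 37, 111--122.
\par}

\end{document}
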